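# The Exact Price of an Unknown Time Horizon in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a learner can lose by not knowing the time horizon. Luo and Schapire showed that an online convex optimization game with fixed-horizon minimax regret at most $c\sqrt T$ admits regret about $3c\sqrt t$ at all times $t$. For Lipschitz losses on a finite-dimensional domain, we replace their factor by
$$C=\gamma\sqrt{\pi/2}\approx1.638,$$
where $\gamma\approx1.3069$ is Davis's constant. This factor is the best possible, since Hedge with two actions requires it. The proof uses a distribution over horizons that responds to the observed losses. For games with no regularity at all, we obtain the factor $4/\ln5<2.486$.

## 1. Introduction

The minimax strategy of an online learning game usually depends on the number of rounds $T$. We ask for the largest factor by which the minimax regret can grow when $T$ is withheld.

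Suppose regret $c\sqrt T$ is achievable for each known $T$. The doubling trick then gives $(2+\sqrt2)c\sqrt t$ at every time $t$. The main theorem of Luo and Schapire (2014, Theorem 5) lowers this to approximately $3c\sqrt t+o(\sqrt t)$ for general online convex optimization. Their learner averages the fixed-horizon minimax strategies under a power-law prior on $T$.

In the other direction, Harvey et al. (2023) solved the game with two actions. Let $\gamma$ be the positive solution of
$$\gamma\int_0^\gamma e^{s^2/2}\,ds=e^{\gamma^2/2}.\tag{1}$$
The optimal regret in that game is $\frac\gamma2\sqrt t$ without the horizon and asymptotically $\sqrt{T/(2\pi)}$ with it. No general factor can therefore be smaller than $C=\gamma\sqrt{\pi/2}$.

We close this gap by showing that two actions are the worst case. **Every game with Lipschitz convex losses on a compact convex subset of $\mathbb R^N$ has an algorithm with regret at most $Cc\sqrt t+o(\sqrt t)$ at all times** (Theorem 3). The losses need not be linear or symmetric, and the bound $c\sqrt T$ is needed only for infinitely many $T$.

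The main idea is to let the losses select the horizon. We subtract a random penalty from the fixed-horizon potential of each possible remaining time, and take the maximum. Changing the selected horizon has a cost, because it adds curvature to the potential. For one particular law of the penalty, the resulting terms cancel and leave exactly $C$.

The result concerns minimax values. Our learner is defined by backward induction and is not efficient in general, and the $o(\sqrt t)$ term depends on the game. The theorem of Luo and Schapire has no Lipschitz condition. In that full generality we prove the factor $4/\ln 5$, which we do not claim is optimal.

Section 2 sets up the game. Section 3 extracts potentials from its fixed-horizon value, and Section 4 removes the horizon from them. Section 5 proves the main theorem, and Section 6 gives applications and the fully general bound. The longer proofs are in the appendices.

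**Related work.** The constant $\gamma$ comes from the sharp Brownian stopping inequality of Davis (1976). Harvey et al. (2023) brought it into online learning, improving the lower bound $\sqrt2$ of Luo and Schapire. For $N$ actions, decreasing learning rates (Auer et al., 2002) give regret $\sqrt{t\ln N}$. For symmetric linear games, regularization is nearly minimax optimal (Srebro et al., 2011), and indeed optimal up to a universal factor (Gatmiry et al., 2024). These results do not identify the sharp ratio between the two minimax values, and we know of no earlier result that does so for general games.

Several of our tools are borrowed. The passage to a random adversary follows Abernethy et al. (2009) and Foster et al. (2018). Differential inequalities for regret potentials appear in Drenska and Kohn (2020) and Harvey et al. (2023). The choice of horizon is a perturbed leader in the sense of Kalai and Vempala (2005), and its analysis adapts the ironing of Myerson (1981). The prior is built as a Pólya frequency function (Schoenberg, 1951). Random offsets for geometric schedules go back to Beck and Newman (1970).

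## 2. Repeated Games

On round $t$ the learner picks $x_t$ in a compact convex set $S$, and the adversary then picks a convex loss $f_t$ from a class $\mathcal F$. The regret is
$$\mathrm{Reg}_t=\sum_{s\le t}f_s(x_s)-\min_{x\in S}\sum_{s\le t}f_s(x).$$
Let $V(T)$ be the minimax value of $\mathrm{Reg}_T$ when $T$ is known. Except in Section 6.2, we make the standard assumption of Zinkevich (2003).

**Assumption 1.** $S\subset\mathbb R^N$, and the functions in $\mathcal F$ have a common Lipschitz constant.

After subtracting constants and rescaling, we may suppose $|f|\le1$ for all $f\in\mathcal F$. Gradient descent shows that
$$c=\liminf_{T\to\infty}V(T)/\sqrt T$$
is finite. Throughout, $\kappa=\gamma^2/2$, so that $C=\sqrt{\pi\kappa}$.

For a finitely supported distribution $Q$ on $\mathcal F$, write $Q(x)=\mathbb E_{f\sim Q}f(x)$ and $\Delta_Q(x)=Q(x)-\min_S Q$. A *random adversary* draws $f_t$ from such a distribution $Q_t$, chosen as a function of $f_1,\dots,f_{t-1}$. Put
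$$M_t(x)=\sum_{s\le t}\big(Q_s(x)-f_s(x)\big),\qquad D_t(x)=\sum_{s\le t}\Delta_{Q_s}(x),\qquad X_t=\max_{x\in S}\big(M_t(x)-D_t(x)\big).$$
Equivalently, $X_t=\sum_{s\le t}\min Q_s-\min\sum_{s\le t}f_s$.

**Lemma 1.** *Let the suprema below range over random adversaries and stopping times $0\le\tau\le T$.*

*(a) For any function $B$, some learner guarantees $\mathrm{Reg}_t\le B(t)+\sup\mathbb E[X_\tau-B(\tau)]$ for all $t\le T$.*

*(b) $\sup\mathbb EX_\tau=V(T)$.*

*Proof.* For a cumulative loss function $g$, define $J_T(g)=-\min g-B(T)$ and
$$J_t(g)=\max\Big\{-\min g-B(t),\ \min_{x}\sup_{f}\big[f(x)+J_{t+1}(g+f)\big]\Big\}.$$
A learner playing the minimizers keeps its total loss plus $J_t$ nonincreasing, so $\mathrm{Reg}_t-B(t)\le J_0(0)$. By the minimax theorem, the second entry of the maximum equals $\sup_Q[\min Q+\mathbb E_{f\sim Q}J_{t+1}(g+f)]$. Unrolling gives $J_0(0)=\sup\mathbb E[X_\tau-B(\tau)]$, which proves (a).

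The same argument without stopping gives $V(T)=\sup\mathbb EX_T$. After time $\tau$, let $Q_t$ be the empirical distribution of the past losses, or any point mass if $t=1$. The current best point minimizes $Q_t$, so $X_t$ does not decrease in conditional expectation. This proves (b). ∎

We also need a finite approximation of $S$. By Azuma's inequality, $M_\tau/\sqrt T$ has sub-Gaussian increments for a fixed multiple of the Euclidean metric. Its expected oscillation at distance $r$ is thus at most a constant times the entropy integral of $S$ over $[0,r]$ (van der Vaart and Wellner, 1996, Corollary 2.2.8). This integral tends to zero with $r$. So for each $\varepsilon>0$ there are points $x^1,\dots,x^n\in S$ and a map $i:S\to\{1,\dots,n\}$ such that
$$\mathbb E\sup_{x\in S}\big|M_\tau(x)-M_\tau(x^{i(x)})\big|\le\varepsilon\sqrt T\tag{2}$$
for all $T$, all random adversaries and all $\tau\le T$.

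## 3. Potentials for a Fixed Horizon

Fix $\varepsilon\in(0,1)$ and points satisfying (2). For $f\sim Q$, the vector $\xi=(Q(x^i)-f(x^i))_{i\le n}$ has mean zero. Call its covariance $\Sigma_Q$. For nonempty $A\subset S$ and $y\in\mathbb R^n$, let
$$h_A(y)=\max_{x\in A}y_{i(x)}.$$
The set $A$ will consist of the points that can still be best in hindsight.

**Theorem 1.** *There are $\delta>0$ and smooth functions $U_A:\mathbb R^n\to\mathbb R$, with positive definite Hessians and a common Lipschitz constant, such that:*

1. *$h_A\le U_A$ and $U_A(0)<c+5\varepsilon$;*
2. *$U_{A'}\le U_A$ whenever $A'\subset A$;*
3. *if $\Delta_Q\le\delta$ on $A$, then $\operatorname{tr}(\Sigma_Q\nabla^2U_A)<U_A-y\cdot\nabla U_A$ everywhere.*

The proof is in Appendix A. Item 3 says that $\lambda U_A(y/\lambda)$ is a valid potential when $\lambda^2$ units of time remain: its decrease over time outweighs its increase from noise.

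## 4. Letting the Losses Choose the Horizon

### 4.1 The Prior

Let $\Lambda$ be a random variable with a smooth positive density $a$ on $(0,\infty)$. We think of $\Lambda^2$ as the ratio of remaining time to elapsed time. For $p,\lambda>0$ define
$$F(p,\lambda)=\int_0^\lambda a(s)\,p^{-1-s^2}\,ds.$$
This decreases from $\infty$ to $0$ in $p$, and increases in $\lambda$. For $u\in(0,1]$ we can therefore define $p_u(\lambda)$ by $F(p_u(\lambda),\lambda)=u$. It is smooth, strictly decreasing in $u$, and satisfies $p_u'>0$.

**Proposition 1.** *The density $a$ can be chosen so that the following hold.*

**Property 1.** $p_1(\lambda)=e^{-\kappa/\lambda^2}$.

**Property 2.** $e^\kappa\,\mathbb E[1/\Lambda]=C$.

**Property 3.** *For each $u\in(0,1]$, the function $p_u/(\lambda^3p_u')$ is nondecreasing on $\{\lambda:p_u(\lambda)\le1\}$.*

We construct this density in Appendix B and fix it from now on.

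### 4.2 The Perturbed Best Horizon

Given $\alpha>0$ and a convex function $U$ with $U(0)<1$, define
$$r_u(\lambda)=\int_\alpha^\lambda p_u(s)\,ds,\qquad \Phi(y)=\int_0^1\max_{\lambda\ge\alpha}\big[\lambda U(y/\lambda)-r_u(\lambda)\big]\,du.\tag{3}$$
The slope of $\lambda U(y/\lambda)$ in $\lambda$ is at most $U(0)$, while $p_u\ge p_1\to1$. Hence the maxima exist and $\Phi$ is finite.

Three facts follow directly from (3). The function $\Phi$ is convex and inherits any Lipschitz constant of $U$. The map $U\mapsto\Phi$ preserves pointwise order. If $U\ge h$ with $h$ positively homogeneous, then $\Phi\ge h$, as one sees by taking $\lambda=\alpha$.

**Theorem 2.** *Let $U$ be smooth with positive definite Hessian and $U(0)<1$, and let $\Sigma\succeq0$. If*
$$\operatorname{tr}(\Sigma\nabla^2U)<U-y\cdot\nabla U\quad\text{everywhere},$$
*then, in the sense of distributions,*
$$\operatorname{tr}(\Sigma\nabla^2\Phi)+\Phi-y\cdot\nabla\Phi\le C+\alpha.\tag{4}$$

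The proof is in Appendix C. Inequality (4) says that $\sqrt t\,\Phi(y/\sqrt t)$ grows in expectation no faster than $(C+\alpha)\sqrt t$. This potential depends only on the elapsed time.

## 5. A General Adaptive Algorithm with the Optimal Factor

We can now state the main result.

**Theorem 3.** *Under Assumption 1, there is a deterministic learner that does not use the horizon and whose worst-case regret after $t$ rounds is at most*
$$\gamma\sqrt{\pi/2}\;c\sqrt t+o(\sqrt t),\qquad c=\liminf_{T\to\infty}\frac{V(T)}{\sqrt T}.$$
*The statement is false with any smaller constant in place of $\gamma\sqrt{\pi/2}$.*

We first prove a version in which the error is measured against an upper bound $T$ on the horizon.

**Lemma 2.** *Let $e_T=\sup\mathbb E[X_\tau-Cc\sqrt\tau]$, over random adversaries and stopping times $0\le\tau\le T$. Then $e_T=o(\sqrt T)$.*

*Proof.* Fix $\varepsilon$, take $\delta$ and $U_A$ from Theorem 1, and set $c'=c+5\varepsilon$. Implied constants may depend on $\varepsilon$ and the game, but not on $T$, $A$, $\tau$ or the adversary.

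Apply (3) to $U_A/c'$ with $\alpha=\varepsilon$. Convolve the results with one symmetric mollifier of small support, and call the new functions $\Phi_A$. They are monotone in $A$ and at least $h_A/c'$. Their derivatives of orders one to three are bounded uniformly in $A$. Whenever $\Delta_Q\le\delta$ on $A$, they satisfy (4) pointwise with $\Sigma=\Sigma_Q$ and right side $C+2\varepsilon$.

Put $\Psi_A(y,s)=\sqrt s\,\Phi_A(y/\sqrt s)$ for $s\ge1$. For such $Q$,
$$\partial_s\Psi_A+\tfrac12\operatorname{tr}(\Sigma_Q\nabla^2\Psi_A)\le\frac{C+2\varepsilon}{2\sqrt s}.$$
Also $\nabla^3\Psi_A=O(1/s)$ and $\partial_s^2\Psi_A=O\big((1+|y|^2/s)s^{-3/2}\big)$. Taylor expansion at $(y,s+1)$ gives
$$\mathbb E\,\Psi_A(y+\xi,s+1)\le\Psi_A(y,s)+\frac{C+2\varepsilon}{2\sqrt{s+1}}+O\Big(\frac{1+|y|^2/s}{s}\Big).\tag{5}$$

Next we choose the sets $A$. By the Arzelà–Ascoli theorem, the distributions $Q$ can be split into finitely many classes, within each of which the functions $\Delta_Q$ differ by at most $\delta/2$. Let $S_j$ be the set of $x$ with $\Delta_Q(x)\le\delta$ for every $Q$ in class $j$. Outside $S_j$, every $Q$ in that class has $\Delta_Q>\delta/2$.

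Call round $t$ *late* if the class of $Q_t$ has been used more than $T^{2/3}$ times up to and including that round. Call it *early* otherwise. Let $B_t$ be the intersection of the $S_j$ over the classes that have had a late round by time $t$, with $B_t=S$ if there are none. A late round is *counted* if $B_t\ne\emptyset$. Let $A_t$ be the last nonempty set among $B_0,\dots,B_t$. All of this is determined before $f_t$ is drawn.

Let $k_t$ be the number of counted rounds up to time $t$, and let $Y_t$ be the sum of their noise vectors $\xi_s$. The sets $A_t$ decrease, and on a counted round $\Delta_{Q_t}\le\delta$ on $A_t$. So (5) bounds the expected increments of $\Psi_{A_t}(Y_t,1+k_t)$. The martingale $Y$, stopped after $s-1$ counted rounds, has second moment at most $ns$. The errors in (5) therefore sum to $O(\log T)$, and
$$\mathbb E\,h_{A_\tau}(Y_\tau)\le c'(C+2\varepsilon)\,\mathbb E\sqrt\tau+O(\log T).\tag{6}$$

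It remains to compare $X_\tau$ with $h_{A_\tau}(Y_\tau)$. Let $Z$ be the sum of all noise vectors up to $\tau$, and $Z'$ the sum over early rounds only. If $x\in B_\tau$, then every late round was counted, so $M_\tau(x^{i(x)})\le h_{A_\tau}(Y_\tau)+|Z'|$. If $x\notin B_\tau$, then $D_\tau(x)\ge\delta T^{2/3}/2$. In both cases,
$$M_\tau(x^{i(x)})-D_\tau(x)\le h_{A_\tau}(Y_\tau)+|Z'|+\big(|Z|+|Y_\tau|-\delta T^{2/3}/2\big)^+.$$
There are $O(T^{2/3})$ early rounds, so $\mathbb E|Z'|=O(T^{1/3})$. The last term also has expectation $O(T^{1/3})$, because $(v-b)^+\le v^2/(4b)$ for $b>0$. With (2) and (6), this gives
$$\limsup_{T\to\infty} e_T/\sqrt T\le(c+5\varepsilon)(C+2\varepsilon)-Cc+\varepsilon.$$
Since $e_T\ge0$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.* By Lemmas 1 and 2, for each $T$ some learner $\mathcal A_T$ has regret at most $Cc\sqrt t+\eta(T)\sqrt T$ for all $t\le T$. Here $\eta$ is a bounded nonincreasing function tending to zero.

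Choose $4\le b_0\le b_1\le\cdots$ tending to infinity so slowly that $b_{j+1}\eta(4^j)^2\to0$. Define $\Theta(0)=1$ and $\Theta(j+1)=b_j\Theta(j)$, and interpolate $\ln\Theta$ linearly. Given an offset $u\in[0,1)$, end epoch $k\ge0$ at time $\Theta(k+u)$, and run a fresh copy of $\mathcal A_{\lceil\Theta(k+u)\rceil}$ during that epoch. Our learner plays the average over $u$ of the resulting points. By convexity, its regret is at most the average regret.

Let $\Theta(j)\le t<\Theta(j+1)$ with $j\ge1$, and let $t^-$ be the last epoch boundary before $t$. Regret is subadditive over epochs. The current epoch contributes at most
$$Cc\sqrt t+\eta(4^j)\sqrt{b_{j+1}t+1}=Cc\sqrt t+o(\sqrt t).$$
The completed epochs contribute $O(\sqrt{t^-})$, since their endpoints grow by a factor of at least $4$. Moreover $\Theta^{-1}(t)-\Theta^{-1}(t^-)$ is uniform on $(0,1]$. Hence
$$\mathbb E_u\sqrt{t^-}\le\sqrt t\int_0^1b_{j-1}^{-v/2}\,dv\le\frac{2\sqrt t}{\ln b_{j-1}}=o(\sqrt t).$$
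This proves the upper bound.

For optimality, take Hedge with two actions and losses in $[0,1]^2$. There $V(T)\sim\sqrt{T/(2\pi)}$ (Cover, 1966). Harvey et al. (2023) prove that for every learner, the supremum over adversaries of $\limsup_t\mathrm{Reg}_t/\sqrt t$ is at least $\gamma/2$. See their main theorem and the remark following it. The ratio of the two constants is $C$. ∎

## 6. Applications and an Extension

### 6.1 Scaled Regret and Hedge

Luo and Schapire evaluate a learner facing an adversarial horizon by the ratio $\mathrm{Reg}_T/V(T)$. If $c>0$, Theorem 3 gives
$$\inf_{\text{learner}}\ \limsup_{T\to\infty}\ \sup_{f_1,\dots,f_T}\frac{\mathrm{Reg}_T}{V(T)}\le\gamma\sqrt{\pi/2},$$
with equality for two actions.

Every Hedge game satisfies Assumption 1, whatever its loss space. For basis vector losses, Luo and Schapire show $V(T)\le c_N\sqrt T$ with $c_N=\sqrt{2(N-1)\ln N}/N$. Their adaptive bound thus improves from about $3c_N\sqrt t$ to $1.638\,c_N\sqrt t$, up to lower order terms.

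### 6.2 Games without Regularity

We now drop Assumption 1 and keep only the hypotheses of Luo and Schapire. Their Assumption 2 is that $V(T)\le c_N\sqrt T$ for all $T$. Their Assumption 1 is that the value of any position is at least its value with no rounds left. It implies that the minimax learner for horizon $T$ has regret at most $V(T)$ at every time $t\le T$.

**Theorem 4.** *Under these hypotheses, some deterministic learner has regret at most $\frac4{\ln5}c_N\sqrt t+2c_N$ for all $t$.*

*Proof.* For $u\in[0,1)$ and each $s=5^{k+u}$ with $k\in\mathbb Z$, run a fresh minimax learner on the rounds in $(s,5s]$. Play the average over $u$.

An epoch contains at most $4s+1$ rounds, so it costs at most $c_N\big(2\sqrt s+1/(4\sqrt s)\big)$. It contributes by time $t$ only if $1/5\le s<t$. The terms $1/(4\sqrt s)$ sum to less than $2$. The average over $u$ of the sum of the terms $2\sqrt s$ is at most $\int_{-\infty}^{\log_5t}2\cdot5^{v/2}dv=4\sqrt t/\ln5$. ∎

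## A. Proof of Theorem 1

Here $K$ denotes constants depending only on $n$. Let $R$ be a large integer with $V(R)\le(c+\varepsilon)\sqrt R$, and put $\delta=1/R$. Call $Q$ *admissible for $A$* if $\Delta_Q\le\delta$ on $A$.

**A discrete potential.** For integers $0\le r\le R$, define
$$v_A(y,r)=\delta r+\sup\ \mathbb E\sup_{x\in A}\big[y_{i(x)}+M_\tau(x^{i(x)})-D_\tau(x)\big],$$
where the outer supremum is over random adversaries and $\tau\le r$. This function is convex and $1$-Lipschitz in $y$, monotone in $A$, and at least $h_A$.

Truncating $\tau$ shows that $0\le v_A(y,r+1)-v_A(y,r)\le3$. Playing an admissible $Q$ first shows that
$$v_A(y,r+1)\ge\mathbb E\,v_A(y+\xi,r).\tag{7}$$
Lemma 1(b) and (2) give $v_A(0,R)\le(c+2\varepsilon)\sqrt R+1$.

**Smoothing.** Let $\tilde v_A$ be the convolution of $v_A$ in $y$ with $\mathcal N(0,R^{2/3}I)$. Since $v_A$ is Lipschitz, the third derivatives of $\tilde v_A$ are bounded by $KR^{-2/3}$. So (7) yields
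$$\tilde v_A(y,r+1)-\tilde v_A(y,r)\ge\tfrac12\operatorname{tr}\big(\Sigma_Q\nabla^2\tilde v_A(y,r)\big)-KR^{-2/3}.$$
Since the increments of $v_A$ in $r$ are bounded, the Hessians of $\tilde v_A$ at $r$ and $r+1$ differ by at most $KR^{-2/3}$.

Interpolate $\tilde v_A$ linearly to real $s\in[0,R]$, and add $KsR^{-2/3}$ with $K$ large enough. The resulting function $w_A\ge h_A$ is monotone in $A$. It satisfies $\partial_sw_A\ge\frac12\operatorname{tr}(\Sigma_Q\nabla^2w_A)$ for admissible $Q$ and noninteger $s$. With $Z_Q\sim\mathcal N(0,\Sigma_Q)$, differentiation in $t$ then gives
$$w_A(y,s)\ge\mathbb E\,w_A(y+\sqrt tZ_Q,\,s-t)\qquad(0\le t\le s\le R).\tag{8}$$
Also $w_A(0,R)\le(c+2\varepsilon)\sqrt R+KR^{1/3}\le(c+3\varepsilon)\sqrt R$ once $R$ is large.

**Scale invariance.** For $s\ge0$, let $u^0_A(y,s)=h_A(y)$. Let $u_A^{k+1}(y,s)$ be the supremum of $u_A^k(y,s)$ and all values
$$\mathbb E\,u^k_{A'}(y+\sqrt tZ_Q,\,s-t),\qquad\emptyset\ne A'\subset A,\quad Q\text{ admissible for }A',\quad0\le t\le s.$$
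By induction, $u^k_A$ is convex and $1$-Lipschitz in $y$, monotone in $A$, and satisfies $u_A^k(\lambda y,\lambda^2s)=\lambda u_A^k(y,s)$. By (8), it is at most $w_A$ for $s\le R$. The increasing limit $u_A$ has the same properties and itself satisfies (8).

Put $U_A^\circ=u_A(\cdot,1)$. Then $U_A^\circ\ge h_A$ and $U_A^\circ(0)\le c+3\varepsilon$. For admissible $Q$ and $0\le t<1$,
$$U_A^\circ(y)\ge\sqrt{1-t}\;\mathbb E\,U_A^\circ\Big(\frac{y+\sqrt tZ_Q}{\sqrt{1-t}}\Big).$$
Integrate against a nonnegative test function and differentiate at $t=0$. This gives $\operatorname{tr}(\Sigma_Q\nabla^2U_A^\circ)\le U_A^\circ-y\cdot\nabla U_A^\circ$ in distributions.

Finally, take a symmetric mollifier $\chi$ supported in the ball of radius $\varepsilon/2$, and set
$$U_A=U_A^\circ*\chi+\varepsilon+\frac\varepsilon{4n}\sqrt{1+|y|^2}.$$
Mollifying costs at most $\varepsilon/2$ in the differential inequality. The last term costs at most $\varepsilon/4$, because $\operatorname{tr}\Sigma_Q\le n$. The added constant $\varepsilon$ therefore makes the inequality strict. The remaining claims follow from the corresponding properties of $U_A^\circ$. ∎

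## B. Proof of Proposition 1

**Construction.** Consider
$$m(s)=\int_0^\kappa e^vv^{s-1}dv=\kappa^s\sum_{k\ge0}\frac{\kappa^k}{k!\,(s+k)},$$
where the series gives the meromorphic continuation. Integration by parts gives $m(s+1)+s\,m(s)=\kappa^se^\kappa$. Equation (1) says that
$$m(1/2)=e^\kappa/\sqrt\kappa,\tag{9}$$
so $m(-1/2)=0$.

The series has nonzero imaginary part off the real axis. It is positive for $s>0$, and decreases from $+\infty$ to $-\infty$ between consecutive poles. Its zeros are therefore simple and equal to $-s_k$, where $s_k\in(k,k+1)$ for $k\ge0$ and $s_0=1/2$.

The function $m/\Gamma$ is entire, equals $1$ at zero, and has exactly these zeros. Its order is at most one, since the series is bounded by $2e^\kappa$ on the circles $|s|=k+1/2$. By Hadamard's theorem, for some real $b$,
$$\frac{\Gamma(s)}{m(s)}=e^{bs}\prod_{k\ge0}\frac{e^{s/s_k}}{1+s/s_k}.$$
Let $E_0,E_1,\dots$ be independent standard exponential variables, and put $W=b+\sum_k(1-E_k)/s_k$. The series converges, and
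$$\mathbb E\,e^{sW}=\Gamma(s)/m(s)\qquad(\operatorname{Re}s>-1/2).\tag{10}$$

The density $\rho$ of $W$ is smooth, because its Fourier transform decays faster than every power. It is log-concave, because log-concavity is preserved by convolution and weak limits. The variable $W$ is unbounded below. It is also unbounded above, because (10) grows faster than exponentially as $s\to\infty$. Thus $\rho>0$ everywhere.

The same statements hold for the density $\rho_1$ of $W+2E_0$. Since $\rho(w)=\frac12\int_0^\infty e^{-v/2}\rho_1(w+v)dv$, we get
$$\rho'=(\rho-\rho_1)/2<\rho/2.\tag{11}$$
We define $\Lambda=e^{-W/2}$.

**Properties 1 and 2.** For $L>0$, let $g(L)=\mathbb E[e^{L\Lambda^2};\,L\Lambda^2\le\kappa]$. For $\operatorname{Re}s>0$,
$$\int_0^\infty L^{s-1}g(L)\,dL=m(s)\,\mathbb Ee^{sW}=\Gamma(s).$$
Uniqueness of Mellin transforms and continuity give $g(L)=e^{-L}$. Taking $L=\kappa/\lambda^2$ yields $F(e^{-L},\lambda)=e^Lg(L)=1$, which is Property 1. By (9) and (10), $e^\kappa\mathbb E[1/\Lambda]=e^\kappa\sqrt\pi/m(1/2)=\sqrt{\pi\kappa}$, which is Property 2.

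**Property 3.** Put $\nu(w)=(1+e^{-w})\rho(w)$ and
$$R(w,\zeta)=\frac{e^w}{\rho(w)}\int_0^\infty\nu(w+v)\,e^{-\zeta(1-e^{-v})}dv.$$
Use the coordinates $w=-2\ln\lambda$, $L=-\ln p$ and $\zeta=Le^{-w}$. In them, $F=\int_w^\infty\rho(v)e^{L(1+e^{-v})}dv$. Implicit differentiation along the curve $F=u$ gives
$$\frac{dL}{dw}=\frac{e^w}R,\qquad\frac{d\zeta}{dw}=\frac1R-\zeta,\qquad\frac{p_u}{\lambda^3p_u'}=\frac R2.\tag{12}$$
We must show that $R$ is nonincreasing in $w$ along this curve wherever $L\ge0$. For $u=1$, Property 1 gives $\zeta\equiv\kappa$, so
$$R(w,\kappa)=1/\kappa\quad\text{for all }w,\tag{13}$$
and this case is settled.

Clearly $R_\zeta<0$. We show below that
$$R_w(w,\zeta)\le0\qquad\text{for }\zeta\le\kappa.\tag{14}$$
Granting this, let $u<1$. Since $F(1,\lambda)\to1$ as $\lambda\to\infty$, the curve has $L=0$ at some $w_*$. The relevant range is $w\ge w_*$, where $0\le\zeta<\kappa$. By (12) and (14), $\zeta'(w_*)>0$ and $\zeta''\ge\big((1/R)_\zeta-1\big)\zeta'$. Grönwall's inequality shows that $\zeta'$ stays positive. Hence $dR/dw=R_w+R_\zeta\zeta'\le0$, as required.

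To prove (14), fix $w_0$ and set $\theta=1-\rho'(w_0)/\rho(w_0)$. By (11), $\theta>1/2$. Differentiating gives
$$R_w(w_0,\zeta)=\frac{e^{w_0}}{\rho(w_0)}\int_0^\infty(\nu'+\theta\nu)(w_0+v)\,e^{-\zeta(1-e^{-v})}dv.$$
By (13), this integral vanishes at $\zeta=\kappa$. Lowering $\zeta$ multiplies the integrand by a positive increasing function of $v$. So (14) holds provided $\nu'+\theta\nu$ is first nonnegative and then nonpositive. Equivalently, we need $\nu_\theta(w)=e^{\theta w}\nu(w)$ to be unimodal.

Let $\rho_\theta(w)=e^{\theta w}\rho(w)$ and $k(v)=\kappa e^{-\theta v-\kappa(1-e^{-v})}$ for $v\ge0$. Identity (13) is the renewal equation
$$\nu_\theta(w)=\rho_\theta(w)+\int_0^\infty k(v)\,\nu_\theta(w+v)\,dv.$$
By (9), $k$ would have mass $1$ at $\theta=1/2$, so its mass is less than $1$. By (10), $\nu_\theta$ is integrable. Iterating the equation gives
$$\nu_\theta(w)=\rho_\theta(w)+\int_0^\infty q(v)\,\rho_\theta(w+v)\,dv,\qquad q=\sum_{j\ge1}k^{*j}.$$
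The convolution of a log-concave density with a unimodal distribution is unimodal (Ibragimov, 1956). The function $\rho_\theta$ is log-concave, and an atom at zero plus a decreasing density on $(0,\infty)$ is unimodal. It therefore suffices to show that $q$ decreases.

This is a known property of renewal densities (see Brown, 1980), and we include a proof. Let $\bar k(v)=1-\int_0^vk$. Expanding $e^{\kappa e^{-v}}$ shows that $\bar k$ is a positive constant plus a positive mixture of decaying exponentials. By Cauchy–Schwarz, $h=k/\bar k$ satisfies $h'<0$. Differentiating the identities $q=k+k*q$ and $\bar k+\bar k*q=1$ gives
$$q'=k'+k(0)k+k*q',\qquad\bar k*q'=k-k(0)\bar k.$$
In particular, $q'(0)=h'(0)<0$. If $v$ were the first zero of $q'$, then
$$(k*q')(v)\le h(v)(\bar k*q')(v)=h(v)k(v)-k(0)k(v).$$
This would give $q'(v)\le k'(v)+h(v)k(v)=\bar k(v)h'(v)<0$, a contradiction. ∎

## C. Proof of Theorem 2

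Write $P(y)=U(y)-y\cdot\nabla U(y)$, so that $0<P\le U(0)<1$. Write $\Sigma=BB^\top$, and let $b_1,\dots,b_n$ be the columns of $B$. Choose $\beta>\alpha$ with $p_1(\beta)>U(0)$. Every maximizer in (3) lies in $[\alpha,\beta)$. Integrals in $\lambda$ without limits are over $I=[\alpha,\beta]$.

Fix $y$ and define
$$z(\lambda)=\lambda U(y/\lambda),\qquad\sigma_b(\lambda)=b\cdot\nabla U(y/\lambda),\qquad\omega_b(\lambda)=\frac{b^\top\nabla^2U(y/\lambda)\,b}\lambda.$$
Let $\sigma=(\sigma_{b_i})_{i\le n}$. We have $z'=P(y/\lambda)$ and $z''=y^\top\nabla^2U(y/\lambda)y/\lambda^3$. Cauchy–Schwarz gives $(\sigma_b')^2\le\omega_bz''$. Together with the hypothesis, this yields
$$\sum_i\omega_{b_i}\le z'/\lambda,\qquad|\sigma'|^2\le z'z''/\lambda.\tag{15}$$

### Step 1: Ironing

Let $K_u$ be the set of maximizers of $z-r_u$. If $u<u'$, then $r_u-r_{u'}$ is strictly increasing, so $\max K_u\le\min K_{u'}$. The correspondence $u\mapsto K_u$ has closed graph, and $K_u=\{\alpha\}$ for small $u$. Thus $K=\bigcup_{0<u\le1}K_u$ is compact, contains $\alpha$, and has $\max K\in K_1$. At each point of $K_u\setminus\{\alpha\}$ we have $z'=p_u$.

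Call the components of $I\setminus K$ *gaps*. We give the last gap, $(\max K,\beta]$, *level* $1$. Every other gap $(\lambda_1,\lambda_2)$ has both endpoints in a single $K_u$, and we give it level $u$. To find this $u$, take the supremum of the levels whose maximizer set meets $[\alpha,\lambda_1]$. By closedness, $K_u$ meets both $[\alpha,\lambda_1]$ and $[\lambda_2,\beta]$. The ordering of the maximizer sets then forces $\lambda_1,\lambda_2\in K_u$.

Define $\bar z=z$ on $K$. On a gap with level $u$ and left endpoint $\lambda_1$, put
$$\bar z(\lambda)=z(\lambda_1)+\int_{\lambda_1}^\lambda p_u.$$
Then $\bar z$ is Lipschitz, and $\bar z>z$ on the gaps. Its derivative $\bar p$ equals $z'$ on $K\setminus\{\alpha\}$ and $p_u$ on a gap of level $u$. These expressions agree at gap endpoints in $K\setminus\{\alpha\}$, and the levels of gaps are bounded away from zero. Hence $\bar p$ extends to a Lipschitz function on $I$. It satisfies
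$$p_1\le\bar p<1\ \text{ on }I,\qquad z'\le\bar p\ \text{ on }K.\tag{16}$$

Set $H(\lambda)=F(\bar p(\lambda),\lambda)$. This equals $u$ on $K_u\setminus\{\alpha\}$ and on gaps of level $u$. So $H$ is nondecreasing and Lipschitz, with $H(\beta)=1$. Let $\mu$ be the probability measure with distribution function $H$, including an atom $H(\alpha)$ at $\alpha$. It is concentrated on $K$. For every Lipschitz function $e$,
$$\int e\,d\mu=e(\alpha)+\int(1-H)e'\,d\lambda.\tag{17}$$

Let $G(p,\lambda)=\int_0^1(p-p_u(\lambda))^+du$, so that $G_p=(1-F)^+$. If a Lipschitz function $g$ dominates $\lambda\mapsto\lambda U(y'/\lambda)$ on $I$, then
$$\Phi(y')\le g(\alpha)+\int G(g',\lambda)\,d\lambda,\tag{18}$$
because $\max_I(g-r_u)\le g(\alpha)+\int(g'-p_u)^+$.

Equality holds in (18) for $y'=y$ and $g=\bar z$. Indeed, $\bar p-p_u$ has the sign of $u-H$, so $\bar z-r_u$ first increases and then is nonincreasing. It is also monotone on each gap and nonincreasing on the last one. Its maximum is therefore attained on $K$, where $\bar z=z$.

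### Step 2: Crossing a gap

The second inequality in (15) survives ironing in the following form.

**Lemma 3.** *If $(\lambda_1,\lambda_2)$ is a gap of level $u$ other than the last, then*
$$|\sigma(\lambda_2)-\sigma(\lambda_1)|\le J:=\int_{\lambda_1}^{\lambda_2}\sqrt{p_up_u'/\lambda}\;d\lambda.$$

*Proof.* Let $x_j=\nabla U(y/\lambda_j)$ and $t_j=-x_j\cdot y=\lambda_jz'(\lambda_j)-z(\lambda_j)$. The function $t(\lambda)=\lambda p_u(\lambda)-\bar z(\lambda)$ has derivative $\lambda p_u'>0$ on the gap, and
$$t_1\le t(\lambda_1)<t(\lambda_2)=t_2.$$
Put $\ell=t_2-t_1$ and $d=|\sigma(\lambda_2)-\sigma(\lambda_1)|=|B^\top(x_2-x_1)|$. Let $x(t)$ be the affine path with $x(t_j)=x_j$, so that $-x(t)\cdot y=t$. On $[t_1,t_2]$ we compare
$$\varphi(t)=\inf_{v\in\mathbb R^n}\big[U(v)-x(t)\cdot v\big]\qquad\text{and}\qquad\psi(t)=\min_{\lambda_1\le\lambda\le\lambda_2}\frac{\bar z(\lambda)+t}\lambda.$$
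Choosing $v=y/\lambda$ shows that $\varphi\le\psi$.

The gradient of a differentiable strictly convex function on $\mathbb R^n$ is a bijection onto an open convex set (Rockafellar, 1970, Theorem 26.5). So $x(t)=\nabla U(v)$ for a smooth path $v=v(t)$, and $\varphi(t)=P(v)>0$. The hypothesis implies $B^\top\nabla^2U\,B\preceq P\cdot\mathrm{Id}$, or equivalently $(\nabla^2U)^{-1}\succeq\Sigma/P$. Therefore
$$-\varphi''=x'^\top\big(\nabla^2U(v)\big)^{-1}x'\ge\frac{(d/\ell)^2}\varphi\ge\frac{(d/\ell)^2}\psi.$$

On $[t_1,t(\lambda_1)]$, the function $\psi$ is affine with slope $1/\lambda_1$. At $t=t(\lambda)$, it satisfies $\psi=p_u$, $\psi'=1/\lambda$ and $\psi''=-1/(\lambda^3p_u')$. Thus $\psi$ is positive, increasing, $C^1$ and piecewise $C^2$. Put $g=\sqrt{-\psi\psi''}$. Property 3 and (16) show that $g$ is nondecreasing, and a change of variables gives $\int_{t_1}^{t_2}g=J$.

Both $\varphi$ and $\psi$ equal $z'(\lambda_j)$ at $t_j$, and both have slope $1/\lambda_1$ at $t_1$. By Taylor's formula, $\int(t_2-t)\varphi''=\int(t_2-t)\psi''$. Hence
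$$(d/\ell)^2\int_{t_1}^{t_2}\frac{t_2-t}\psi\,dt\le\int_{t_1}^{t_2}\frac{(t_2-t)g^2}\psi\,dt.\tag{19}$$

Let $\bar g(t)=\int_t^{t_2}g$. Since $g$ is nondecreasing, $(t_2-t)g\le\bar g$ and $\bar g\ge J(t_2-t)/\ell$. The measures $g\bar g\,dt$ and $(J/\ell)^2(t_2-t)\,dt$ both have mass $J^2/2$. The first gives $[t,t_2]$ mass $\bar g(t)^2/2$, which is at least what the second gives it. As $1/\psi$ is decreasing, the right side of (19) is at most
$$\int_{t_1}^{t_2}\frac{g\bar g}\psi\,dt\le(J/\ell)^2\int_{t_1}^{t_2}\frac{t_2-t}\psi\,dt.$$
So $d\le J$. ∎

Define $\bar\sigma=\sigma$ on $K$, and keep it constant on the last gap. On every other gap, let it move along the segment between its endpoint values with speed proportional to $\sqrt{\bar p\bar p'/\lambda}$. By Lemma 3, this speed is at most $\sqrt{\bar p\bar p'/\lambda}$, so $\bar\sigma$ is Lipschitz. Almost everywhere on $K$ we have $\bar\sigma'=\sigma'$ and $\bar p'=z''$. With (15), we conclude that
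$$|\bar\sigma'|^2\le\bar p\bar p'/\lambda\qquad\text{almost everywhere on }I.\tag{20}$$

### Step 3: The second-order term

From now on, $F$, $G$ and their partial derivatives are evaluated at $(\bar p(\lambda),\lambda)$. Fix a direction $b$, a number $\eta>0$, and a Lipschitz function $\tilde\sigma$ that equals $\sigma_b$ on a neighborhood of $K$ in $I$. For all small $|\theta|$,
$$\bar z+\theta\tilde\sigma+\tfrac12\theta^2(\omega_b+\eta)\ \ge\ \lambda U\big((y+\theta b)/\lambda\big)\qquad\text{on }I.$$
Near $K$ this is Taylor's theorem. Away from $K$, the difference $\bar z-z$ has a positive lower bound.

Insert the left side into (18), which is an equality at $\theta=0$. The function $G_p=(1-F)^+$ is locally Lipschitz in $p$, with derivative at most $|F_p|$. Using (17), we obtain
$$\Phi(y+\theta b)\le\Phi(y)+\theta\int\sigma_b\,d\mu+\frac{\theta^2}2\Big(\int\omega_b\,d\mu+\eta+\int|F_p|(\tilde\sigma')^2d\lambda\Big)+O(|\theta|^3).\tag{21}$$

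For $b=b_i$, take $\tilde\sigma=\sigma_b+\operatorname{sign}(e)(|e|-\eta)^+$ with $e=\bar\sigma_i-\sigma_b$. This choice is allowed because $e$ vanishes on $K$. As $\eta\to0$, we have $\tilde\sigma'\to\bar\sigma_i'$ boundedly and almost everywhere. Define
$$\delta_i(y)=\limsup_{\theta\to0}\frac{\Phi(y+\theta b_i)+\Phi(y-\theta b_i)-2\Phi(y)}{\theta^2}\ \ge0.$$
Summing (21) over $i$ and using (15), (16) and (20) gives
$$\sum_i\delta_i(y)\le\int\frac{\bar p}\lambda\,d\mu+\int|F_p|\frac{\bar p\bar p'}\lambda\,d\lambda.$$
Since $H'=F_\lambda-|F_p|\bar p'$, the terms containing $\bar p'$ cancel. The atom at $\alpha$ contributes $\bar p(\alpha)H(\alpha)/\alpha$. By (16) and Property 1,
$$\bar p(\alpha)H(\alpha)=\int_0^\alpha a(s)\,\bar p(\alpha)^{-s^2}ds\le e^\kappa\Pr[\Lambda\le\alpha].$$
As $F_\lambda=a(\lambda)\bar p^{-1-\lambda^2}$, we arrive at
$$\sum_i\delta_i(y)\le\frac{e^\kappa\Pr[\Lambda\le\alpha]}\alpha+\int\frac{a(\lambda)}\lambda\,\bar p^{-\lambda^2}d\lambda.\tag{22}$$

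Because $\bar p^{-\lambda^2}\le e^\kappa$, Property 2 shows that the right side is at most $C$ for every $y$. A continuous function whose upper second symmetric derivative is everywhere nonpositive is concave (Schwarz's lemma). So $\theta\mapsto\Phi(y+\theta b_i)$ is convex and becomes concave on subtracting $C\theta^2/2$. Its derivative is therefore Lipschitz. It follows that the distribution $\operatorname{tr}(\Sigma\nabla^2\Phi)$ is a bounded function, equal almost everywhere to $\sum_i\delta_i$.

### Step 4: The first-order term

Suppose $\Phi$ is differentiable at $y$, as it is almost everywhere. Apply (21) with $b=y$, $\tilde\sigma=\sigma_y=z-\lambda z'$, and both signs of $\theta$. With (16), this gives
$$y\cdot\nabla\Phi=\int(z-\lambda z')\,d\mu\ge\int(\bar z-\lambda\bar p)\,d\mu.$$
Put $k(\lambda)=\bar p(1-H)-G$. By (17) and the equality case of (18),
$$\Phi-y\cdot\nabla\Phi\le-\int k\,d\lambda+\int\lambda\bar p\,d\mu.$$
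We have $k'=-\bar pH'-G_\lambda$. Also $k(\beta)=0$, since $\bar p(\beta)=p_1(\beta)$. Integration by parts turns the right side into
$$\alpha\big(k(\alpha)+\bar p(\alpha)H(\alpha)\big)-\int\lambda G_\lambda\,d\lambda\ \le\ \alpha-\int\lambda G_\lambda\,d\lambda.$$

For $p\ge p_1(\lambda)$ we have $G(p,\lambda)=\int_{p_1(\lambda)}^p(1-F(v,\lambda))\,dv$, and the integrand vanishes at the lower limit. Property 1 now gives
$$-\lambda G_\lambda=\lambda a(\lambda)\int_{p_1}^{\bar p}v^{-1-\lambda^2}dv=\frac{a(\lambda)}\lambda\big(e^\kappa-\bar p^{-\lambda^2}\big).$$
Adding this bound to (22), the terms containing $\bar p$ cancel as well. Almost everywhere,
$$\operatorname{tr}(\Sigma\nabla^2\Phi)+\Phi-y\cdot\nabla\Phi\le\alpha+e^\kappa\Big(\frac{\Pr[\Lambda\le\alpha]}\alpha+\int_\alpha^\beta\frac{a(\lambda)}\lambda\,d\lambda\Big)\le\alpha+e^\kappa\,\mathbb E[1/\Lambda].$$
By Property 2, the last expression equals $\alpha+C$. ∎
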